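# Optimal Dual-Feasible Functions for Histogram Demands Can Be Taken Piecewise Linear

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast lower bounds for one-dimensional cutting stock are often obtained by making the dual values a piecewise-linear function of the item weights. We show that, in the continuous model, this restriction loses nothing when the demand density is a step function with integer heights: the best bound over all dual-feasible functions is attained with finitely many affine pieces. A bound on the number of pieces is computable. If no weight is below $1/r$ of the capacity, this bound depends only on $r$ and on the total variation $V$ of the density.

There are three consequences. (i) For discrete instances with capacity $C$, weights above $C/r$ and demand variation at most $V$, a number of affine groups depending only on $V$ and $r$ brings the dual bound within $\max_w b_w/8$ of the Gilmore–Gomory optimum, where the $b_w$ are the demands. (ii) For every rational histogram density, the asymptotic number of bins per item is a computable algebraic number, and perfect packing is decidable. (iii) Joint mixability of rational histograms on the line is decidable. The bounds come from Ramsey's theorem and are not practical.

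## 1 Introduction

The Gilmore–Gomory relaxation [5] of the cutting-stock problem has one dual variable per item weight and is usually solved by Column Generation (CG). Porumbel and Clautiaux [10] divide the weights into $k$ groups and require the dual values to be affine in the weight on each group. In their experiments, a few groups often come very close to the CG optimum. Most classical Dual-Feasible Functions (DFFs) are piecewise linear as well [2, 7].

This raises a structural question: *if the demand is a simple function of the weight, must some optimal dual solution be simple too?* Counting basic variables does not answer it, since it gives a bound that grows with the number of distinct weights. Moreover, the dual solution may need breakpoints where the demand has none (Remark 1).

We answer the question positively for step-function demands (Theorem 1). As a result, boundedly many groups give an *additive* guarantee on instances with arbitrarily many weights, as long as the demand variation and the number of items per roll stay bounded (Theorem 2). For unit demands, the loss is at most one eighth of a roll.

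The theorem also bears on a question attributed to Karp (see [3]): which distributions of weights can be packed with asymptotically no waste? We obtain an exact decision procedure for all rational histograms (Theorem 3).

The proof studies the slope of an optimal dual function. The items of a pattern share a common slope, and a convex point of the function needs at least two concave partners. This gives a quadratic inequality, which bounds how often the slope crosses any level (Section 3). The same quadratic form is conserved from one level to the next, which limits the changes between convexity and concavity (Section 4). Curved parts can then be replaced by tangents (Section 5). Section 2 states the theorem, Section 6 gives the applications, and Appendix A treats weights near zero.

## 2 Context, Main Result and Related Work

### 2.1 Dual Bounds for Discrete and Continuous Demands

Let $C$ be the capacity and $b_w\in\mathbb Z_+$ the demand for weight $w\in[1..C]$. We use the standard relaxation, in which multiplicities in a pattern are not limited by the demands:

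$$\mathrm{OPT}_{CG}=\max\Big\{\mathbf b^\top\mathbf y:\ \mathbf y\ge0,\ \ \mathbf a^\top\mathbf y\le1\ \text{ for all }\mathbf a\in\mathbb Z_+^C\text{ with }\textstyle\sum_w wa_w\le C\Big\}.\tag{2.1}$$

The aggregation of [10] imposes $y_w=\alpha^jw+\beta^j$ on group $j$. In the continuous model, the capacity is 1.

**Definition 1.** A *DFF* is a nondecreasing $f:[0,1]\to[0,1]$ such that $\sum_l f(x_l)\le1$ whenever $\sum_l x_l\le1$. It is *symmetric* if $f(x)+f(1-x)=1$. It has *$k$ pieces* if $[0,1]$ splits into $k$ intervals with $f$ affine on the interior of each.

Monotonicity costs nothing, because $f(x)$ can be replaced by $\sup_{y\le x}f(y)$.

**Definition 2.** A *profile* is a step function $\rho:[0,1]\to\mathbb Z_+$ with finitely many real breakpoints, extended by zero. Its *variation* is the sum of its absolute jumps. Its *value* is $v(\rho)=\sup\{\int f\rho: f\text{ a DFF}\}$.

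**Theorem 1.** *There is a computable function $k(V,r)$ with the following property. Let $\rho$ be a profile of variation at most $V$, and let $r\ge2$ be an integer such that $(\rho(x)-\rho(1-x))_+$ is constant on $(0,1/r)$. Then $v(\rho)$ is attained by a symmetric DFF with at most $k(V,r)$ pieces.*

Every profile admits such an $r$. In particular, the condition holds if $\rho$ vanishes on $(0,1/r)$.

### 2.2 Dual-Feasible Functions, Perfect Packing and Mixability

Lueker [7] constructed piecewise-linear DFFs for uniform distributions on intervals. Rhee [12] characterized perfect packing for general distributions by an infinite-dimensional condition; see also [13]. For finitely supported distributions, a finite LP decides the question [4]. For a histogram, such LPs approximate $v(\rho)$ arbitrarily well. They can therefore detect positive waste, but they give no stopping rule when the waste is zero.

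Distributions are *jointly mixable* if they have a coupling with constant sum. Criteria are known for special shapes, such as monotone densities [16, 17] and nearly uniform ones [11]. Wang [18] surveys the general characterization problem. We know of no earlier finiteness theorem or decision procedure for arbitrary histograms in either setting. In the related Gomory–Johnson problem, extreme functions need not be piecewise linear [1].

Several of our tools have precedents. The common slope is the usual first-order condition of optimal transport. Proposition 2 is a local relative of the norm condition in [18, Theorem 4], and Proposition 5 is an error bound of the kind studied in [9]. The use of a conserved energy was suggested by collision bounds for polyhedral billiards [14]. The symmetrization in Section 5.2 is standard [2].

## 3 The Slopes of an Optimal Dual Function

In Sections 3–5, "bounded" and $O(\cdot)$ refer to constants computable from $V$ and $r$ alone.

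### 3.1 Removing Pairs and Penalizing Overflow

Put $\hat\rho(x)=(\rho(x)-\rho(1-x))_+$. The difference $\rho-\hat\rho$ is symmetric about $1/2$, so every symmetric DFF is optimal for it. It thus suffices to prove Theorem 1 for $\hat\rho$, whose variation is at most $2V$. We rename it $\rho$ and assume it is nonzero. Until Appendix A, we also assume that it vanishes on $(0,1/r)$.

A *bar* is the closure of a maximal interval on which $\rho$ is a positive constant. Let $X$ be the union of the bars and $A=O(1)$ the sum of their heights. By construction,

$$x\text{ interior to a bar}\ \Longrightarrow\ 1-x\notin X.\tag{3.1}$$

A *pattern* is a tuple of between 1 and $r$ points of $X$, called items. Fix $\Lambda\ge2$, put $c(z)=1+\Lambda(z-1)_+$, and consider

$$\max\Big\{\int f\rho:\ f\in C(X),\ \ \sum_l f(x_l)\le c\Big(\sum_l x_l\Big)\text{ for every pattern}\Big\}.\tag{3.2}$$

If $f$ is feasible, so is $f_+$. The function $x\mapsto\max_{y\in X}[f(y)-\Lambda(y-x)_+]$ dominates $f$, is nondecreasing and $\Lambda$-Lipschitz on $\mathbb R$, and satisfies the constraints for all real tuples of length at most $r$. An optimum therefore exists by the Arzelà–Ascoli theorem. Every optimum agrees on $X$ with this extension, and we identify the two.

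The zero function is strictly feasible and the set of patterns is compact. Lagrange duality under Slater's condition [8, §8.6] gives a finite positive measure $\pi$ on patterns such that

$$\int\sum_l\psi(x_l)\,d\pi=\int\psi\rho\qquad\text{for all bounded Borel }\psi,\tag{3.3}$$

and such that every pattern in its support is *tight* (satisfies its constraint with equality) for every optimum.

Fix an optimum $f$, and write $\sigma=f'$ and $g_s(x)=f(x)-sx$. In $\pi$-almost every pattern, all items are interior to bars and are differentiability points of $f$. Moving two items in opposite directions shows that they have the same value of $\sigma$, which we call the *slope* of the pattern.

Moving a single item shows that this slope is a subgradient of $c$ at $\sum x_l$. Hence a positive slope implies $\sum x_l\ge1$. A slope in $(0,\Lambda)$ implies $\sum x_l=1$ and, by (3.1), at least three items.

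### 3.2 A First Regularity Estimate

**Proposition 1.** *The total variation of $\sigma$ on the interiors of the bars is at most $19\Lambda A$.*

*Proof.* Let $D(x)=f(x+h)-2f(x)+f(x-h)$. Then $|D|\le\Lambda h$, and telescoping on each bar gives $|\int D\rho|\le\Lambda Ah^2$.

Take a tight pattern with sum $z$. Opposite moves give $D(x_l)+D(x_{l'})\le0$ for $l\ne l'$. If there are at least three items, a positive term is thus accompanied by two negative terms at least as large in absolute value. Consequently

$$\sum_l\big(|D(x_l)|+3D(x_l)\big)\le0.$$

This also holds if $|z-1|>h$, since single moves then give $D(x_l)\le0$.

In every other pattern, there are at most two items and, by (3.1), one is within $h$ of the end of a bar. These patterns have mass at most $2hA$, and the displayed sum is at most $8\Lambda h$ on them. By (3.3), $\int|D|\rho\le19\Lambda Ah^2$. Divide by $h^2$, let $h\to0$, and use $\rho\ge1$ on the bars. □

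By Helly's selection theorem, some optimum maximizes $\int_X\sigma^2$ among all optima. **From now on, $f$ is such an optimum.**

### 3.3 The Corner Inequality

Put $S(s)=\{x\in X:\sigma(x)>s\}$ and $T(s,s')=\{x\in X:s<\sigma(x)<s'\}$. These sets, and inequalities on $\sigma$, are understood up to null sets. A level $s\in(0,\Lambda)$ is *regular* if $\{x\in X:\sigma(x)=s\}$ is null. All but countably many levels are regular.

**Definition 3.** Let $s$ be regular, and suppose that $S(s)$ is a finite union of intervals. Its *components* are its maximal intervals within each bar.

- The right end of a component is a *peak*. The left end is a *valley* if it is interior to the bar.
- Valleys, and peaks interior to bars, are the *crossings* of $s$.
- A *corner* is a pattern that contains a valley and lies in the support of $\pi_s$, the restriction of $\pi$ to slopes above $s$.
- A vector $d\ge0$ indexed by peaks and valleys is *admissible* if $d_x\le\sum_l d_{y_l}$ for every corner with valley $x$ and peaks $y_l$, counted with multiplicity.

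With $\rho_x$ denoting the height of the corresponding bar, set

$$Q(d)=\sum_{y\text{ peak}}\rho_yd_y^2-\sum_{x\text{ valley}}\rho_xd_x^2.$$

**Proposition 2.** *In this setting:*

*(a) every corner has sum 1 and consists of one valley and at least two peaks;*

*(b) $Q(d)\ge0$ for every admissible $d$;*

*(c) if moreover $Q(d)=0$ and $d_x>0$ at a valley $x$, then $d_y>0$ at every peak of every corner containing $x$.*

*Proof.* A valley $x$ is a strict local minimum of $g_s$. A corner is tight and has sum at least 1. If its sum exceeded 1, moving $x$ slightly left would violate feasibility, because $s<\Lambda$. So the sum is 1, and (3.1) gives at least three items.

Any other item $y$ lies in the closure of $S(s)$. No right neighbourhood of $y$ is contained in $S(s)$, since moving $x$ left and $y$ right would then increase $\sum f$. Thus $y$ is a peak, and $S(s)$ lies locally to its left. This proves (a).

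For small $\epsilon$ and small $t\ge0$, define $\psi(x+t)=-(\epsilon d_x-t)_+$ at valleys and $\psi(y-t)=(\epsilon d_y-t)_+$ at peaks. Put $\psi=0$ elsewhere. By compactness, $\pi_s$-almost every pattern with an item where $\psi<0$ is close to a corner. It therefore has items $x+t$ and $y_l-t_l$, with $t_l>0$ and $t\ge\sum t_l$. Then

$$\sum_l(\epsilon d_{y_l}-t_l)_+\ \ge\ \sum_l(\epsilon d_{y_l}-t_l)\ \ge\ \epsilon d_x-t.$$

So $\sum\psi\ge0$ on almost every pattern, and (3.3) gives $\epsilon^2Q(d)/2\ge0$.

If $d_x>0$ and some $d_{y_l}=0$, the first inequality is strict near that corner. This happens on a set of positive mass, so $Q(d)>0$. □

**Proposition 3.** *For every $s\in(0,\Lambda)$, each of the sets $S(s)$ and $\{x\in X:\sigma(x)\ge s\}$ is a union of at most $N=\lfloor4A/3\rfloor$ intervals contained in bars.*

*Proof.* By Proposition 1 and the coarea formula, Proposition 2 applies to almost every $s$. Take $d=1$ on peaks and $d=2$ on valleys. Each bar has at most one more peak than valleys, so

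$$4\sum_{\text{valleys}}\rho_x\le\sum_{\text{peaks}}\rho_y\le\sum_{\text{valleys}}\rho_x+A.$$

Hence there are at most $4A/3$ peaks. The remaining sets are monotone limits of these. □

In particular, $\{\sigma=s\}$ consists of finitely many intervals, which we call *flats*. The bound $N$ does not depend on $\Lambda$.

## 4 Bounding the Changes of Convexity

Proposition 3 still allows $\sigma$ to oscillate many times, provided the oscillations occur at different levels. We now exclude this.

### 4.1 Ladders of Levels

**Definition 4.** A *ladder* consists of regular levels $s_1<\dots<s_K$ and at most $2N$ disjoint open intervals inside bars, called *tracks*, such that:

- **(L1)** $T(s_1,s_K)$ lies in a compact subset of the union of the tracks.
- **(L2)** Each track has a low end, near which $\sigma<s_1$, and a high end, near which $\sigma>s_K$. Going from the low end to the high end, all crossings of $s_t$ precede all crossings of $s_{t+1}$.

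A track is *rising* if its low end is on the left, and *falling* otherwise. It is *simple* if it contains exactly one crossing of each regular level in $[s_1,s_K]$. A set of tracks is *closed* if almost every pattern with slope in $(s_1,s_K)$ has either all or none of its items in these tracks. The intervals $(s_t,s_{t+1})$ are called *windows*.

Deleting levels gives a *subladder*, and preserves simplicity and closedness.

**Proposition 4.** *Every sufficiently large set of regular levels contains the levels of a ladder with $K$ levels. The required size is computable from $K$ and $V$.*

*Proof.* Colour a pair $s<s'$ by the relative order, ties included, of the bar ends and of the left and right ends of the components of $S(s)$ and $S(s')$. Ramsey's theorem gives monochromatic levels $s_0<\dots<s_{K+1}$. Let $x_i(t)$ be the $i$th crossing of $s_t$. For $t<t'$, the sign of $x_i(t)-x_j(t')$ depends only on $i$ and $j$.

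Using three levels, we see that this sign is zero only if $i=j$ and $x_i$ is constant. Every other $x_i$ is strictly monotone. Near a constant crossing or a bar end, all the sets $S(s_t)$ coincide. Hence the ends of a component of $T(s_0,s_{K+1})$ are nonconstant crossings of $s_0$ or of $s_{K+1}$. Near them, $\sigma<s_1$ or $\sigma>s_K$ respectively.

Take as tracks the components that meet $T(s_1,s_K)$. This gives (L1). A track $I$ contains some $x_i(t)$ with $1\le t\le K$, and so, by homogeneity, it contains $x_i(1),\dots,x_i(K)$.

Suppose $x_i$ increases; the other case is symmetric. If the left end of $I$ were $x_j(K+1)$, homogeneity would give $x_j(K+1)<x_i(0)<x_i(1)$. This would put a crossing of $s_0$ inside $I$. So the left end is a crossing of $s_0$, and likewise the right end is a crossing of $s_{K+1}$. It follows that all the crossing sequences in $I$ increase.

For any two of them, $x_i(0)\le\inf I<x_j(1)$. Thus $x_i(t)<x_j(t')$ whenever $t<t'$, which is (L2). □

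Let $z_I(t)$ be the last crossing of $s_t$ on track $I$, counted from the low end. We will use the following consequence of (L2).

> **(L3)** The set $T(s_t,s_{t+1})\cap I$, and all crossings in $I$ of regular levels in $[s_t,s_{t+1}]$, lie between $z_I(t-1)$ and $z_I(t+1)$. On a neighbourhood of this segment, $\sigma<s_{t+2}$.

### 4.2 Rounding to an Exact Zero

**Proposition 5.** *Let $Q$ be a quadratic form that is nonnegative on a polyhedral cone $P$, and let $\mathcal A$ be a finite set of linear forms. There is a constant $\kappa$, computable for integer data, with the following property. If $\tau>0$, $d\in P$, $Q(d)\le\tau^2$ and $a(d)\le\tau$ for all $a\in\mathcal A$, then some $u\in P$ satisfies*

$$Q(u)=0,\qquad a(u)\le0\ \ (a\in\mathcal A),\qquad\|u-d\|_\infty\le\kappa\tau.$$

*Proof.* Let $F$ be the smallest face containing $d$. Suppose first that its span contains a vector $e$ with $Q(e)=-1$, fixed once for each such face. For a suitable sign, $Q(d\pm te)\le Q(d)-t^2$ for $t\ge0$. This ray must reach a proper face of $F$ by time $\tau$.

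Otherwise $Q$ is positive semidefinite on the span, and its kernel $L_F$ there is within a constant times $\tau$ of $d$. Move towards the nearest point of $L_F$ until reaching either it or a proper face. This does not increase $Q$.

After at most $\dim P+1$ moves, we reach a polyhedral cone $F\cap L_F$ on which $Q=0$. Hoffman's theorem [6] bounds the distance to a nonempty polyhedron by a constant times the largest constraint violation. Apply it to $\{u\in F\cap L_F:a(u)\le0,\ a\in\mathcal A\}$, which contains 0.

Finally, each integer candidate for $\kappa$ can be tested with Tarski's decision procedure for the real field [15]. □

The heights of $\rho$ are bounded integers, so only boundedly many triples $(Q,P,\mathcal A)$ will occur below. Thus $\kappa=O(1)$.

### 4.3 Separating the Tracks That Move Furthest

**Proposition 6.** *Let $K'\ge3$, and consider a ladder with sufficiently many levels, the number being computable from $K',V,r$. Let $\mathcal J$ be a nonempty closed set of tracks containing all non-simple tracks. Then, in some subladder with $K'$ levels, $\mathcal J$ has a nonempty closed subset of simple tracks.*

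*Proof.* We consider only tracks and patterns in $\mathcal J$.

**Step 1: a conserved energy.** The *shape* of a pattern is the multiset of tracks containing its items. Colour each pair of levels by the set of shapes that have positive mass between them. By Ramsey's theorem, we may assume that every window has the same set $E$ of shapes. Let

$$\eta=\min_{1<t<K}\ \sum_{I\in\mathcal J}|z_I(t+1)-z_I(t-1)|,$$

attained at $t_0$. Then $0<\eta\le2/(K-2)$. By (L3), the numbers $z_I(t_0)$ satisfy the system

$$\sum_{I\in e}o_I=1\qquad(e\in E)\tag{4.1}$$

with error at most $r\eta$. Only boundedly many such systems exist. For large $K$, the system is therefore consistent and has a solution with $|o_I-z_I(t_0)|=O(\eta)$.

Put $\xi(x)=x-o_I$ on $I$. Then $\sum_l\xi(x_l)=0$ for almost every pattern with slope in $(s_1,s_K)$. For regular $s\in[s_1,s_K]$, define

$$H(s)=\sum_{y\text{ peak in }\mathcal J}\rho_y\xi(y)^2-\sum_{x\text{ valley in }\mathcal J}\rho_x\xi(x)^2.$$

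The difference $H(s)-H(s')$ is twice the integral of $\xi\rho$ over the part of $T(s,s')$ in $\mathcal J$. This integral vanishes by (3.3). Hence $H(s)=H(s_{t_0})=O(\eta^2)$. Choose $\tau_0=O(\eta)$ with $\tau_0\ge\eta$, $|H|\le\tau_0^2$ and $|\xi(z_I(t_0))|\le\tau_0$ for all $I$.

**Step 2: large and small tracks.** Let $R$ be a large constant. The constants in Steps 3–5 do not depend on $R$, so we can choose $R$ after them and $K$ after $R$.

Put $\omega=1$ if at least half of the indices exceed $t_0$, and $\omega=-1$ otherwise. Define $\lambda_I(t)=\omega\xi(z_I(t))$ for rising tracks and $\lambda_I(t)=-\omega\xi(z_I(t))$ for falling ones. As $t$ moves from $t_0$ in direction $\omega$, each $\lambda_I$ increases from a value of at least $-\tau_0$. Their sum gains at least $\eta$ every two steps.

Let $n=|\mathcal J|$. After boundedly many steps, some $\lambda_I$ exceeds $R^{n+1}\tau_0$. Each $\lambda_I$ passes each threshold $R^p\tau_0$, $0\le p\le n+1$, at most once. Further on, there is therefore a block $[t_1,t_2]$ with $t_2-t_1=K'+1$ and $t_2<K$ in which no threshold is passed.

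One of the $n+1$ gaps between thresholds, say $(\tau,R\tau]$, contains no $\lambda_I$ during this block. Between $z_I(t_1)$ and $z_I(t_2)$, each track is then either

- *small*, with $|\xi|\le\tau$; or
- *large*, with $|\xi|>R\tau$, where $\xi$ has sign $\omega$ on rising tracks and sign $-\omega$ on falling tracks.

At least one track is large. Items and crossings are called large or small according to their tracks. We show that the large tracks are simple and form a closed set in the subladder $s_{t_1+1},\dots,s_{t_2-1}$.

**Step 3: an exact zero of $Q$.** Let $s\in[s_{t_1+1},s_{t_2}]$ be regular. By (L1) and (L3), a corner with its valley in $\mathcal J$ is a limit of patterns covered by Step 1. So its peaks are in $\mathcal J$ and it satisfies $\sum\xi=0$.

Let $P$ be the cone of admissible vectors supported in $\mathcal J$. By the triangle inequality, the vector $|\xi|$ belongs to $P$. It satisfies $Q(|\xi|)=H(s)\le\tau^2$. Apply Proposition 5, with the small coordinates as the linear forms. We obtain an admissible $u$ with

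$$Q(u)=0,\qquad\|u-|\xi|\|_\infty=O(\tau),\qquad u=0\text{ at small crossings}.\tag{4.2}$$

Since $R$ is large, $u>0$ at large crossings.

**Step 4: large tracks are simple.** We first claim that, at such a level, every large peak $y$ belongs to a corner whose peaks are all large and have the same sign of $\xi$.

Decrease $u_y$ by $\epsilon$, and increase $u$ at every small peak by $r\epsilon$. The new value of $Q$ is $-2\rho_yu_y\epsilon+O(\epsilon^2)<0$, so the new vector is not admissible. As $\epsilon$ is arbitrarily small, some corner contains $y$, has no small peak, and satisfies $u_x=\sum u_{y_l}$. For this corner,

$$\sum|\xi(y_l)|-\Big|\sum\xi(y_l)\Big|=\sum|\xi(y_l)|-|\xi(x)|=O(\tau).$$

Two opposite signs would make the left side exceed $2R\tau$. This proves the claim. The valley $x$ of this corner is also large.

The crossings of $s$ cut each track into *runs*, on which $g_s$ is strictly monotone. The *height* of a run is the absolute change of $g_s$ along it. The first and last runs of a track are *outer*, and the others are *inner*. By (L2), the outer heights have a positive lower bound independent of $s\in[s_2,s_{K-1}]$.

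Suppose a large track has several crossings of some regular level in $[s_{t_1+1},s_{t_2-1}]$. Their number is odd, so the track contains an entire component at that level. By (L3), the essential supremum $s^*$ of $\sigma$ on this component is at most $s_{t_2}$. For regular $s$ just below $s^*$, the component contains an inner run of height at most $s^*-s$. We can thus fix $s$ so that the least height $\delta$ of an inner run in a large track is smaller than every outer height.

Among the inner runs of height $\delta$ in large tracks, choose one whose midpoint maximizes $|\xi|$. Let $y$ be its peak and $y+L$ its valley. We take $L>0$, the other case being symmetric. Let $x$ be the valley of the corner given by the claim. Tightness and feasibility give

$$g_s(x-t)-g_s(x)\ \le\ g_s(y)-g_s(y+t)\qquad\text{for all }t.$$

The right side rises strictly to $\delta$ at $t=L$. It then falls strictly to 0, because the next run has height at least $\delta$. The left side rises strictly along a run of height at least $\delta$. This is possible only if that run ends at $t=L$ and has height exactly $\delta$. It is therefore an inner run, with midpoint $x-L/2$. However,

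$$-\xi(x-L/2)=\xi(y+L/2)+\sum_{\text{other peaks}}\xi(y_l).$$

All terms on the right have the same sign, and the sum is nonempty by Proposition 2(a). So the new midpoint has a strictly larger $|\xi|$, a contradiction.

**Step 5: large tracks form a closed set.** We now consider slopes in $(s_{t_1+1},s_{t_2-1})$. Call a pattern *mixed* if it has both large and small items. The small items contribute $O(\tau)$ to $\sum\xi=0$. Hence almost every pattern with a large item has one in a large rising track.

*Regular slopes.* Let $s$ be regular. By (4.2) and Proposition 2(c), corners with a large valley have only large peaks. As $s'\downarrow s$, the part of $T(s,s')$ in a large rising track shrinks to its valley. So, for some $s'>s$, mixed patterns with slope in $(s,s')$ have mass zero.

The union of these intervals $(s,s')$ has a countable subcover. The regular levels it misses are left ends of its components, so they are countably many, and each has mass zero. Thus mixed patterns with regular slopes have mass zero.

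*Other slopes.* Let $s^\circ$ be one of the countably many remaining levels. Each large track $I$, being simple, has a single flat $[p_I,q_I]$ of slope $s^\circ$, possibly reduced to a point. Put $\Delta_I=q_I-p_I$.

Consider a tight pattern with an item $x$ in the flat of a large rising track $I$. Suppose some other items $x_l$ lie in flats $[p_l,q_l]$ of the same slope. Then

$$\sum_l(q_l-x_l)\le x-p_I,\qquad\sum_l(x_l-p_l)\le q_I-x.\tag{4.3}$$

Otherwise we could slide these items within their flats and push $x$ slightly out of its own. This would preserve the sum and increase $\sum f$.

Almost every pattern of slope $s^\circ$ has at least three items, all interior to flats. It cannot have two items $x,x'$ in large rising tracks $I,I'$, since (4.3) would give $q_{I'}-x'<x-p_I\le q_{I'}-x'$. So if it has large items, exactly one, $x$, lies in a rising track $I$. The others, $x_J$, lie in falling tracks $J$, listed with multiplicity. Adding the inequalities (4.3) gives

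$$\Delta_I\ge\sum_J\Delta_J,\qquad\text{strictly if the pattern is mixed.}\tag{4.4}$$

For each large track $I$, let $e_I$ be the end of its flat with the smaller $|\xi|$. One of the inequalities (4.3) reads

$$|\xi(x)|-|\xi(e_I)|\ge\sum_J\big(|\xi(x_J)|-|\xi(e_J)|\big).$$

Together with $\sum\xi=0$, this yields

$$|\xi(e_I)|\le\sum_J|\xi(e_J)|+O(\tau).\tag{4.5}$$

Let a regular level $s$ approach $s^\circ$, from below if $\omega=1$ and from above otherwise. The unique crossing of $s$ in a large track $I$ tends to $e_I$. For $s$ close enough, every corner with a large valley also satisfies $\Delta_I\ge\sum_J\Delta_J$, the sum being over its large peaks. Otherwise a limit of corners would contradict (4.3).

Fix such an $s$. By (4.5), we may repeat Step 3 with the additional linear forms $d_I-\sum_Jd_J$. We obtain $u$ satisfying (4.2), with $u_I\le\sum_Ju_J$ for almost every pattern of slope $s^\circ$ that has a large item.

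Write $u=u'+u''$, where $u'$ is supported on the large tracks with $\Delta=0$ and $u''$ on those with $\Delta>0$. If the valley of a corner is large and has $\Delta_I=0$, then all its large peaks have $\Delta_J=0$. Hence $u'$ is admissible. Therefore $Q(u')\ge0$ and $Q(u'')\le0$.

On the other hand, (4.4) and the Cauchy–Schwarz inequality give

$$\frac{u_I^2}{\Delta_I}\le\frac{(\sum_Ju_J)^2}{\sum_J\Delta_J}\le\sum_J\frac{u_J^2}{\Delta_J},$$

and the first inequality is strict on mixed patterns. Integrate over the patterns of slope $s^\circ$ with a large item. The flat of $I$ has mass $\rho_I\Delta_I$, so the right side minus the left side integrates to $Q(u'')\le0$. Mixed patterns must have mass zero. □

### 4.4 Decomposition into Convex and Concave Parts

**Proposition 7.** *Each bar splits into boundedly many intervals on which $f$ is convex or concave.*

*Proof.* Start with a ladder from Proposition 4, and let $\mathcal J$ contain all its tracks. Apply Proposition 6 at most $2N$ times, each time removing the closed subset found. This shows that every set of regular levels of a certain bounded size contains a two-level ladder $s<s'$ whose tracks are all simple.

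Call $s^*$ a *summit* if it is the essential supremum of $\sigma$ on a component, at some regular level, whose two ends are crossings. No summit lies in $(s,s')$. Indeed, a regular level just below it would have such a component inside $T(s,s')$, and hence two crossings in one track. The number of summits is therefore bounded, since otherwise we could choose our regular levels interlaced with summits.

Now take continuity points $x_0<\dots<x_{2M}$ of $\sigma$ inside a bar, with $\sigma(x_{2j-1})$ larger than both neighbouring values for each $j$. The essential supremum of $\sigma$ on $[x_{2j-2},x_{2j}]$ is a summit. By Proposition 3, each summit arises for at most $N$ indices $j$. So $M$ is bounded, and $\sigma$ changes its direction of monotonicity boundedly many times. □

## 5 From Curved Parts to Affine Pieces

### 5.1 Replacing Arcs by Tangents

Call the closed intervals of Proposition 7 *arcs*, each labelled convex or concave. A *mark* is an arc or an endpoint of an arc. For regular $s$, let $x_J(s)$ be the minimizer of $g_s$ on a convex arc $J$, the maximizer on a concave arc $J$, or the point $J$ itself.

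**Definition 5.** The *type* of $s$ records:

- for each arc $J$, whether $x_J(s)$ is its left end, its right end or an interior point;
- for each multiset of at most $r$ marks, the sign of $\sum x_J(s)-1$ and whether the pattern $(x_J(s))$ is tight.

The number of types is bounded.

**Proposition 8.** *If $s<s'$ have the same type, then $T(s,s')$ is null.*

*Proof.* For a convex function $\phi$ on an interval, let $Y(t)$ minimize $\phi(x)-tx$. Let $\tilde\phi$ be the supremum of its supporting lines with slopes outside $(s,s')$. It consists of two tangents on $[Y(s),Y(s')]$ and equals $\phi$ elsewhere.

Let $\bar Y$ be the mean of $Y$ on $[s,s']$, and put $\|Y\|^2=\int_s^{s'}(Y-\bar Y)^2$. On $[Y(s),Y(s')]$,

$$\phi(x)-\tilde\phi(x)=\int_s^{s'}\big[(x-Y(t))_+-(x-\bar Y)_+\big]dt.$$

Integrating in $x$ gives

$$\int(\phi-\tilde\phi)=\tfrac12\|Y\|^2.\tag{5.1}$$

Apply this operation to $f$ on the convex arcs, and its mirror image on the concave arcs. The result $\tilde f$ is continuous, since the values at endpoints do not change.

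For a multiset of concave arcs and endpoints $J_l$, define the convex function

$$\phi(x)=\min\Big\{c\Big(x+\sum y_l\Big)-\sum f(y_l):\ y_l\in J_l\Big\}.$$

Its supporting line of slope $t\in[0,\Lambda]$ is $tx+1-t-\sum\max_{J_l}g_t$, and $Y(t)=1-\sum x_{J_l}(t)$ for regular $t$. For $t\notin(s,s')$, these maxima do not change when $f$ is replaced by $\tilde f$. Hence

$$c\Big(x+\sum y_l\Big)-\sum\tilde f(y_l)\ge\tilde\phi(x)\qquad(y_l\in J_l).\tag{5.2}$$

*Feasibility of $\tilde f$.* Two items interior to convex arcs can be moved in opposite directions, without decreasing $\sum\tilde f$, until one reaches an endpoint. So we may assume there is at most one such item.

If there is none, form $\phi$ from the marks of all the items. Then $\phi(0)\ge0$. Since $Y(s)$ and $Y(s')$ have the same sign, $\tilde\phi(0)=\phi(0)$, and (5.2) gives the constraint.

If one item $x$ is interior to a convex arc $I$, form $\phi$ from the other items. Then $f\le\phi$ on $I$, and by (5.2) it suffices to prove $\tilde f(x)\le\tilde\phi(x)$. This is immediate unless $Y(s)<x<Y(s')$. In that case both $Y(s)$ and $Y(s')$ lie in $I$, because the common type puts them on the same side of each endpoint of $I$.

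A supporting line of $f|_I$ with slope at most $s$ is at most $\phi$ at $Y(s)$, and is therefore at most $\tilde\phi$ at $x$. For slopes at least $s'$, use $Y(s')$ instead. Taking the supremum proves the inequality.

*Value of $\tilde f$.* At level $s$, assign $d_J=\|x_J\|$ to a crossing interior to an arc $J$. Assign 0 to all other peaks and valleys. Arcs without an interior crossing are unchanged, so (5.1) gives $\int(\tilde f-f)\rho=Q(d)/2$.

Consider a corner whose valley is interior to a convex arc $I$, and form $\phi$ from the marks of its peaks. The same marks give a tight pattern of sum 1 at $s'$. Thus $f$ and $\phi$ have the same tangents of slopes $s$ and $s'$, at $x_I(s)=Y(s)$ and $x_I(s')=Y(s')$. Since $f\le\phi$ between these points, (5.1) gives

$$d_I\le\|Y\|\le\sum_l d_{J_l}.$$

So $d$ is admissible, $Q(d)\ge0$, and $\tilde f$ is also optimal.

On $T(s,s')$, the derivative of $\tilde f$ takes only the values $s$ and $s'$, and has the same integral as $\sigma$. If this set were not null, $\int_X\sigma^2$ would strictly increase. This contradicts the choice of $f$. □

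### 5.2 Proof of Theorem 1

By Proposition 8, $\sigma$ takes boundedly many essential values. Otherwise we could separate them by more regular levels than there are types. With Proposition 7, this shows that $f$ has boundedly many affine pieces on $X$.

For $x\in[0,1]$, put

$$F(x)=\max\Big\{\sum f(x_l):\ x_l\in X,\ \sum x_l\le x\Big\},$$

where the empty tuple is allowed. The function $F$ is nondecreasing and superadditive. It satisfies $F(0)=0$, $F(1)\le1$ and $F\ge f$ on $X$.

The tuples have at most $r$ items. Once their affine pieces are fixed, the maximum is a continuous knapsack problem, whose value has at most $r+1$ pieces. So $F$ is an upper envelope of boundedly many segments and has boundedly many pieces.

Define $G_\Lambda(x)=F(x)$ for $x<1/2$, $G_\Lambda(1/2)=1/2$, and $G_\Lambda(x)=1-F(1-x)$ for $x>1/2$. This function is symmetric and nondecreasing, and it dominates $F$. It is a DFF, because items below $1/2$ with total weight at most $z$ contribute at most $F(z)$, and $F(1/2)\le1/2$.

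Given any DFF $\phi$, extended by zero to the left, the function $x\mapsto\Lambda\int_{x-1/\Lambda}^x\phi$ is a $\Lambda$-Lipschitz DFF. It is thus feasible for (3.2), and its value is at least $\int\phi\rho-A/\Lambda$. Hence $\int G_\Lambda\rho\ge v(\rho)-A/\Lambda$.

The bound on the number of pieces of $G_\Lambda$ does not depend on $\Lambda$. Let $\Lambda\to\infty$ along a sequence for which the breakpoints converge and, by Helly's theorem, the functions converge pointwise. The limit is an optimal symmetric DFF with boundedly many pieces. Appendix A covers the remaining case, in which the reduced profile is positive near zero. □

## 6 Cutting-Stock Application and Exact Decision Procedures

### 6.1 An Additive Guarantee for the Aggregated Model

**Theorem 2.** *Suppose that $b_w=0$ for $w\le C/r$ and that $\sum_{w=0}^C|b_{w+1}-b_w|\le V$, where $b_0=b_{C+1}=0$. Then (2.1) has a feasible solution $\mathbf y$ that is affine on each of at most $2k(V,2r)$ intervals of weights and satisfies*

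$$\mathbf b^\top\mathbf y\ \ge\ \mathrm{OPT}_{CG}-\tfrac18\max_w(b_{w+1}-b_w).$$

*Proof.* Give weight $C$ its own group with $y_C=1$, and then set $b_C=0$. Define $\rho(x)=b_w$ when $|Cx-w|<1/2$. This profile has variation at most $V$ and vanishes on $(0,1/(2r))$.

Take a nondecreasing optimum $\mathbf y^*$ of (2.1), and put $y_0^*=0$. Let $\phi$ be the linear interpolation of the values $\phi(w/C)=y_w^*$. If $\sum x_l\le1$, the vector $(Cx_l)$ lies in the integral polytope $\{n:\lfloor Cx_l\rfloor\le n_l\le\lceil Cx_l\rceil,\ \sum n_l\le C\}$. Since $\sum\phi(n_l/C)$ is affine there, $\phi$ is a DFF. Summation by parts gives

$$Cv(\rho)\ge C\int\phi\rho=\mathbf b^\top\mathbf y^*-\tfrac18\sum_{w=0}^{C-1}(b_{w+1}-b_w)(y^*_{w+1}-y^*_w).$$

The increments of $\mathbf y^*$ are nonnegative and sum to at most 1. So $Cv(\rho)$ is at least the claimed bound.

Let $f$ be given by Theorem 1. For $w<C$, put $y_w=\mathbb E f((w+U)/C)$, with $U$ uniform on $[-\frac12,\frac12]$. Then $\mathbf b^\top\mathbf y=Cv(\rho)$.

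Any number $m\ge2$ of copies of $U$ can be coupled to have sum zero. Use pairs $(U,-U)$ and, if necessary, one triple $(U,U',-U-U')$ with $U'=U-\frac12\operatorname{sign}U$. Averaging the DFF inequality over this coupling shows that $\mathbf y$ is feasible.

Finally, $y_w=f(w/C)$ unless the cell of $w$ has a breakpoint of $f$ in its interior. These at most $k(V,2r)-1$ weights form singleton groups. □

### 6.2 Perfect Packing and Joint Mixability

A *rational histogram* is a probability density on the line that is a step function with finitely many rational heights and breakpoints. For such a density $\mu$ on $[0,1]$, let $\gamma(\mu)$ be the limit, as $n\to\infty$, of the expected optimal number of bins for $n$ independent items, divided by $n$. *Perfect packing* means that $\gamma(\mu)=\int x\mu$.

**Theorem 3.** *(a) For every rational histogram $\mu$ on $[0,1]$, the number $\gamma(\mu)$ is algebraic and can be computed exactly. In particular, perfect packing is decidable for these densities.*

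*(b) Joint mixability of $n\ge3$ rational histograms is decidable.*

*Proof.* (a) We first recall why $\gamma(\mu)=\sup_f\int f\mu$ over DFFs (see also [3]). Every DFF gives a lower bound. Conversely, round the weights up to multiples of $1/C$. Rounding a basic LP solution costs at most $C$ bins, so $\gamma(\mu)$ is at most the value of (2.1) with the cell probabilities as demands. If $\mathbf y^*$ is a nondecreasing optimum, the DFF $x\mapsto y^*_{\lfloor Cx\rfloor}$ attains this value within $\|\mu\|_\infty/C$.

Now scale $\mu$ to a profile and compute $k(V,r)$. Functions with that many pieces are described by finitely many real parameters, and $\int f\mu$ is semialgebraic in them. A symmetric nondecreasing function with values in $[0,1]$ is a DFF exactly when it is superadditive, which is a first-order condition. Theorem 1 and quantifier elimination [15] therefore compute $\gamma(\mu)$ as an algebraic number.

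(b) Choose generic rationals $m_i$ near $1/n$ with sum 1, so that no other nonnegative integer combination of them equals 1. Shrink the histograms by a common rational factor and translate them to have means $m_i$. This preserves mixability. If the factor is small, their supports are disjoint subsets of $(0,1/2)$, and every pattern of sum 1 takes exactly one item from each.

Let $\rho$ be a multiple of the sum of these densities with integer heights. A coupling with constant sum gives $v(\rho)=\int x\rho$. Conversely, this equality makes $f(x)=x$ optimal in (3.2) with $\Lambda=2$, since every feasible function is dominated by a DFF. The tight patterns then have sum 1, so $\pi$, once normalized, is the required coupling. Now apply (a). □

**Remark 1.** No finite rational LP gives $\gamma$ in general. Take a density proportional to 2 on $(\frac3{10},\frac13)$ and to 1 on $(\frac13,\frac25)$, and put $t=\frac13+\frac{\sqrt2}{30}$. The part below $t$ has a decreasing density whose mean, $\frac13$, lies in the middle third of its support. By [16], such a density can be arranged in triples of constant sum. The remaining items can be packed in pairs. The DFF equal to $\min\{\frac12,\frac13+\frac{x-1/3}{6(t-1/3)}\}$ for $x\ge\frac3{10}$, and to 0 below, is tight on all these bins. Hence $\gamma=(10-\sqrt2)/24$.

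## 7 Conclusions and Perspectives

For integer step-function demands, piecewise-linear dual functions are exactly optimal in the continuous model. For discrete instances with bounded demand variation and a bounded number of items per roll, the aggregation of [10] has a bounded additive error with a bounded number of groups.

Our bound $k(V,r)$ is very large, and it concerns the best choice of groups, not the splitting heuristics of [10]. Proposition 3, in contrast, is linear in the total height of the bars, which suggests looking for a polynomial bound. We also leave open whether the additive term in Theorem 2 can be removed.

## A Profiles That Are Positive Near Zero

Suppose the reduced profile is a positive constant on $(0,1/r)$. Set it to zero on $(0,\theta)$ for a small $\theta>0$, which changes its value by $O(\theta)$. We bound the number of pieces independently of $\theta$. The limit in Section 5.2 can then be taken with $\theta\to0$ as well.

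**Setting.** Allow patterns with up to $\lceil2/\theta\rceil$ items. The constraints of sum at most 2 imply those for all finite tuples. Indeed, they give $f(x)\le1/\lfloor1/x\rfloor\le\Lambda x$, so items can be dropped from a tuple of larger sum. Section 3 and Proposition 4 are unchanged, since their bounds do not involve the number of items.

Every $w\in X$ lies in a tight pattern. Replacing it by other items gives

$$\sum_l f(x_l)\le f(w)+\Lambda\Big(\sum_l x_l-w\Big)_+.\tag{A.1}$$

Consequently, if some items of a tight pattern have sum $P<1/r$, merging them leaves a tight pattern, and $f(P)$ is the sum of their values.

**Corners have bounded length.** If some peaks of a corner have sum $P<1/r$, an exchange with the valley in the merged pattern shows that $P$ is a strict local maximum of $g_s$. So $P$ is a peak. By considering partial sums, we see that a corner has at most $N$ peaks below $1/(r(N+1))$. Its length is thus bounded, and this bound replaces $r$ in Step 4.

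**Dust.** For $s\in(0,\Lambda)$, let $q(s)$ be the largest $q$ such that $[q/2,q]\subseteq[\theta,1/r]$ and $g_s=0$ on $[q/2,q]$. Put $q(s)=0$ if there is none. In a pattern of slope $s$, call the items of weight at most $q(s)$ *dust*.

**Proposition 9.** *In almost every pattern with slope $s\in(0,\Lambda)$, the number of non-dust items is bounded and the dust has total weight $O(q(s))$.*

*Proof.* Every nonempty subset sum $P<1/r$ satisfies $f'(P)=s$. Indeed, (A.1) gives $f(P+t)\ge f(P)+st+o(t)$, and an exchange in the merged pattern gives the reverse inequality.

Intersect the closures of the sets $T(s-\epsilon,s+\epsilon)$ over $\epsilon>0$. By Proposition 3, all these sums lie in at most $2N$ intervals, possibly reduced to points, on each of which $g_s$ is constant.

Suppose nested subsets have sums $P_0<\dots<P_{2N}<1/r$ with $P_{j+1}\ge2P_j$. Two of them, $P<P'$, lie in the same interval. The difference of the two subsets gives $g_s(P'-P)=0$. Since $P'-P\in[P,P']$, we have $g_s=0$ on $[P,P']$, and so $q(s)\ge P'>P_0$. Thus no such chain starts at or above $q(s)$.

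If there were $4^N$ non-dust items below $4^{-N}/r$, the smallest $1,2,4,\dots,4^N$ of them would form such a chain. This bounds the number of non-dust items.

Let $q=q(s)>0$. If the dust weight and $1/r$ were both at least $2\cdot16^Nq$, then partial sums of dust in $[4^jq,2\cdot4^jq)$, for $0\le j\le2N$, would form such a chain. The dust weight is at most 1, so it is $O(q)$ in either remaining case. □

**Proposition 6.** Define shapes using the non-dust items only. In Step 1, let the colour of a pair of levels also record two sets of tracks:

- the tracks of $\mathcal J$ that carry a positive mass of dust;
- the *ray tracks*, which contain $[q(s)/2,q(s)]$ for some intermediate $s$ with $q(s)>0$.

On an interval of positive numbers, a convex or concave function cannot follow two different lines through the origin on two flats. So a ray track is not simple in any subladder with at least three levels. In particular, it belongs to $\mathcal J$.

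For slopes in window $t_0$, (L3) now gives $q(s)\le2\eta$. Hence dust tracks and ray tracks have $z_I(t_0)=O(\eta)$, and (4.1) still holds with error $O(\eta)$. Add the equations $o_I=0$ for these tracks. There are still boundedly many systems, and $\sum\xi=0$ still holds for complete patterns. Steps 1–4 therefore apply.

By Step 4, ray tracks are small, so $q(s)\le\tau$ throughout Step 5. All dust then lies in small tracks and contributes $O(\tau)$ to $\sum|\xi|$. Thus patterns have boundedly many large items, and their small items contribute $O(\tau)$. These are the only uses of the length bound in Step 5. Propositions 6 and 7 follow.

**Section 5.** For each arc $I$, add a separate reflected arc $1-I$ carrying the function $1-f(1-x)$. Reflection commutes with the replacement by tangents. Define types using all the resulting marks, with multisets of size up to the larger of $4r+1$ and the bound on corner length.

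The feasibility argument in Proposition 8 treats each product of arcs separately. It therefore preserves the constraints with at most $4r+1$ ordinary items. It also preserves the constraints on triples $(x,y,1-w)$ with one reflected item, which hold by (A.1). These give $\tilde f(x)+\tilde f(y)\le\tilde f(x+y)$ for $x,y\in X$ below $1/(2r)$.

Merging such pairs reduces any tuple of sum at most 2 to at most $4r+1$ items. So $\tilde f$ is feasible. The value argument uses only corners and is unchanged. Finally, the same merging shows that at most $2r+1$ items are needed in the definition of $F$. The number of pieces is thus bounded independently of $\theta$ and $\Lambda$, which completes the proof of Theorem 1. □
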